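# A SHORT PROOF OF THE SIMULTANEOUS APPROXIMATION ORDER FOR NEURAL NETWORKS WITH A SQUASHING FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Hahm's theorem on the order to which neural networks with a squashing function approximate a function in $C^m[0,1]$ together with its derivatives. One averaging formula for differences handles both the Bernstein polynomial and the network. The network is the original one, the constants are explicit, and the inner weights can be chosen independently of the target function.

*2020 Mathematics Subject Classification.* 41A10, 41A25, 41A28, 41A30.

*Key words and phrases.* simultaneous approximation, Bernstein polynomial, finite difference, neural network.

## 1. Introduction

A neural network with one hidden layer and transfer function $\sigma$ is a finite linear combination of functions $\sigma(wx+b)$. The standard smooth transfer functions include the squashing functions

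$$\sigma(x)=\frac{1}{1+ce^{-x}},\qquad c>0.$$

Differences of $\sigma(wx+b)$ with respect to the weight $w$ approximate monomials, and this idea underlies both density results [8] and complexity results [9]. Hahm [6, Theorem 3.7] applied it to the Bernstein polynomial of $f\in C^m[0,1]$. For $n>2m$ and a sufficiently small step, the resulting network $N_n$ satisfies

$$\|f^{(r)}-N_n^{(r)}\|_{\infty,[0,1]}\le c_1\,\omega\Big(f^{(r)},\frac1{\sqrt n}\Big)+\frac{c_2}{n},\qquad 0\le r\le m, \tag{1}$$

with $c_1,c_2$ independent of $n$. The proof has a polynomial part and a network part, and the literature contains other treatments of each.

For the polynomial part, whose history is given in [3], one method compares $B_n^{(r)}(f)$ with a Bernstein polynomial of degree $n-r$; see [1, Theorem 2.1] and [2, Theorem 3.2]. It then needs a separate approximation theorem for that polynomial, such as Popoviciu's [11]. Another method uses a theorem of Korovkin type [7] and computes the differentiated operator on test monomials.

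For the network part, [6] expands powers into falling factorials and estimates three groups of Taylor terms. The shorter argument of [4, Lemma 3.1], which builds on [5, Proposition 4.7], uses a Taylor expansion, an identity for alternating binomial sums, and two cases according to the order of the derivative. The qualitative fact that the difference quotients converge with all derivatives is also noted in [10, Section 2].

The purpose of this paper is to derive both parts from one formula, Lemma 2.1. For the polynomial part, we bound a single second moment by counting its nonzero terms. This removes the intermediate polynomial, the auxiliary approximation theorem and all exact moment computations. For the network part, the formula shows that the network is a smooth function of the step and the variable together, even at step zero. Consequently no derivative of the network has to be computed. Neither part splits into cases.

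The tools are classical. Lemma 2.1 combines the integral formula for a difference with Bernstein's binomial averaging. That integral formula and the representation (7) below appear in [2, (24) and (31)], and the use of (2) with a second moment is the method of Shisha and Mond [12]. Our contribution is the shortened argument, which assumes no result from the papers cited.

## 2. Preliminaries

We fix a positive integer $m$ and write $\|\cdot\|$ for the supremum norm on $[0,1]$. For $g\in C[0,1]$ and $\delta>0$, let

$$\omega(g,\delta)=\sup\{|g(y)-g(x)|: x,y\in[0,1],\ |y-x|<\delta\}.$$

Put $d=|y-x|/\delta$ and cut the segment from $x$ to $y$ into $\lfloor d\rfloor+1$ equal pieces. Each piece is shorter than $\delta$, and $\lfloor d\rfloor\le d^2$. Hence

$$|g(y)-g(x)|\le\Big(1+\frac{(y-x)^2}{\delta^2}\Big)\,\omega(g,\delta),\qquad x,y\in[0,1]. \tag{2}$$

Let $I$ be the identity operator, $T_tg(y)=g(y+t)$ and $\Delta_t=T_t-I$. To let these operators act on $f\in C^m[0,1]$, we extend $f$ to a function in $C^m(\mathbb R)$ by its Taylor polynomials at the endpoints. The results involve only the values of $f$ on $[0,1]$.

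Since $(1-x)I+xT_t=I+x\Delta_t$, the binomial theorem puts the Bernstein polynomial in the form

$$B_n(f,x):=\sum_{k=0}^n f\Big(\frac kn\Big)\binom nk x^k(1-x)^{n-k}=(I+x\Delta_{1/n})^nf(0). \tag{3}$$

In particular,

$$B_n(f,x)=\sum_{k=0}^n a_kx^k,\qquad a_k=\binom nk\Delta_{1/n}^kf(0). \tag{4}$$

Given $x\in[0,1]$, take independent random variables $\xi_1,\xi_2,\dots,U_1,U_2,\dots$ as follows. Each $\xi_i$ equals $1$ with probability $x$ and $0$ otherwise, and each $U_i$ is uniform on $[0,1]$. Put

$$S_p=\xi_1+\dots+\xi_p,\qquad V_q=U_1+\dots+U_q.$$

Empty sums are $0$, empty products are $1$, and $\mathbb E$ denotes expectation.

**Lemma 2.1.** *Let $p,q\ge0$ be integers, $g\in C^q(\mathbb R)$, $x\in[0,1]$ and $t,y\in\mathbb R$. Then*

$$(I+x\Delta_t)^p\Delta_t^q\,g(y)=t^q\,\mathbb E\,g^{(q)}\big(y+t(S_p+V_q)\big). \tag{5}$$

*Proof.* The definition of $\xi_i$ and the fundamental theorem of calculus give

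$$(I+x\Delta_t)\varphi(y)=\mathbb E\,\varphi(y+t\xi_i),\qquad \Delta_t\varphi(y)=t\,\mathbb E\,\varphi'(y+tU_i)$$

for $\varphi\in C(\mathbb R)$ and $\varphi\in C^1(\mathbb R)$, respectively. Apply these to the $p+q$ factors in turn, using a new variable for each factor. □

## 3. Main results

We use Lemma 2.1 twice, first with $g=f$ and then with $g=\sigma$.

**Theorem 3.1.** *If $f\in C^m[0,1]$ and $0\le r\le m\le n$, then*

$$\|f^{(r)}-B_n^{(r)}(f)\|\le 2\,\omega\Big(f^{(r)},\frac1{\sqrt n}\Big)+\frac{r(r-1)}{2n}\|f^{(r)}\|.$$

*Proof.* Put $\lambda=\prod_{j=0}^{r-1}(1-j/n)$ and $s=\sum_{j=0}^{r-1}j/n=r(r-1)/(2n)$. The inequalities $(1-u)(1-v)\ge1-u-v$ and $1-u\le e^{-u}$ for $u,v\ge0$ give

$$1-s\le\lambda\le e^{-s}\le\frac1{1+s}. \tag{6}$$

Differentiate (3) $r$ times by the power rule, which applies because $I$ and $\Delta_{1/n}$ commute. By Lemma 2.1, for $x\in[0,1]$,

$$B_n^{(r)}(f,x)=\lambda n^r(I+x\Delta_{1/n})^{n-r}\Delta_{1/n}^rf(0)=\lambda\,\mathbb E f^{(r)}(X), \tag{7}$$

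where $X=(S_{n-r}+V_r)/n\in[0,1]$.

Now $n(X-x)$ is a sum of $n$ independent terms of absolute value at most $1$. Of these, the $n-r$ terms $\xi_i-x$ have mean zero. When we square the sum and take expectations, only the $n$ squares and the $r(r-1)$ products $(U_i-x)(U_j-x)$ with $i\ne j$ can survive. Thus

$$n\,\mathbb E(X-x)^2\le\frac{n+r(r-1)}{n}=1+2s.$$

Using (7), and then (2) with $\delta=1/\sqrt n$, we obtain

$$\begin{aligned}
|f^{(r)}(x)-B_n^{(r)}(f,x)|
&\le\lambda\,\mathbb E|f^{(r)}(x)-f^{(r)}(X)|+(1-\lambda)|f^{(r)}(x)|\\
&\le2\lambda(1+s)\,\omega\Big(f^{(r)},\frac1{\sqrt n}\Big)+(1-\lambda)\|f^{(r)}\|.
\end{aligned}$$

By (6), $\lambda(1+s)\le1$ and $1-\lambda\le s$. □

We turn to the networks that replace the monomials in (4).

**Lemma 3.2.** *Let $\sigma\in C^\infty(\mathbb R)$, let $k\ge0$ be an integer, and suppose that $\sigma^{(k)}(b)\ne0$. For $h>0$, put*

$$N_{k,h}(x)=\frac1{h^k\sigma^{(k)}(b)}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(hjx+b).$$

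*There is a constant $L_k$, depending only on $\sigma,b,k,m$, such that*

$$\|(x^k)^{(r)}-N_{k,h}^{(r)}\|\le L_kh\qquad\text{for } 0<h\le1 \text{ and } 0\le r\le m.$$

*Proof.* The sum is $\Delta_{hx}^k\sigma(b)$. So Lemma 2.1 with $p=0$, $q=k$ and $t=hx$ gives

$$N_{k,h}(x)=\frac{x^k}{\sigma^{(k)}(b)}\,\mathbb E\,\sigma^{(k)}(b+hxV_k)=:F(h,x). \tag{8}$$

The expectation is the integral of a smooth function over the fixed cube $[0,1]^k$. By differentiation under the integral sign, $F$ is smooth on all of $\mathbb R^2$. Moreover, $F(0,x)=x^k$. The mean value theorem in $h$, applied to $\partial_x^rF$, proves the claim with

$$L_k=\max_{0\le r\le m}\ \max_{[0,1]^2}|\partial_h\partial_x^rF|.\qquad\square$$

The main theorem follows by adding the two errors.

**Theorem 3.3.** *Let $n\ge m$, let $\sigma\in C^\infty(\mathbb R)$, and let $b\in\mathbb R$ satisfy $\sigma^{(k)}(b)\ne0$ for $0\le k\le n$. There is $h_0>0$, depending only on $\sigma,b,m,n$, with the following property. For every $f\in C^m[0,1]$ and $0<h\le h_0$, the network*

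$$N_n(x)=\sum_{k=0}^na_k\left[\frac1{h^k\sigma^{(k)}(b)}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(hjx+b)\right],$$

*formed with the coefficients $a_k$ of $B_n(f)$ in (4), satisfies*

$$\|f^{(r)}-N_n^{(r)}\|\le2\,\omega\Big(f^{(r)},\frac1{\sqrt n}\Big)+\frac1n\Big(\frac{r(r-1)}2\|f^{(r)}\|+\|f\|\Big)$$

*for all integers $r$ with $0\le r\le m$.*

*Proof.* Put $C=\sum_{k=0}^n\binom nk2^kL_k$ and $h_0=1/(1+nC)$. By (4), $|a_k|\le\binom nk2^k\|f\|$. Hence, for $0<h\le h_0$, Lemma 3.2 gives

$$\|B_n^{(r)}(f)-N_n^{(r)}\|\le\sum_{k=0}^n|a_k|L_kh\le Ch\|f\|\le\frac{\|f\|}n.$$

Theorem 3.1 and the triangle inequality finish the proof. □

Theorem 3.3 contains [6, Theorem 3.7] in full. There $n>2m$, $\sigma$ is a squashing function, and $b\in[0,1]$ is a point at which no derivative of $\sigma$ vanishes. A squashing function is smooth and positive, so our hypotheses hold. We obtain (1) for the same network, which has the $n+1$ neurons $\sigma(hjx+b)$, $0\le j\le n$, with

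$$c_1=2,\qquad c_2=1+\|f\|+\max_{0\le r\le m}\frac{r(r-1)}2\|f^{(r)}\|.$$

As in [6], $c_2$ depends on $f$ but not on $n$. Such points $b$ exist: a squashing function is real analytic and is not a polynomial, so each of its derivatives has finitely many zeros in $[0,1]$, and only countably many points are excluded.
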